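# Limits of Hypergraph Symmetry Breaking: Three Labels per Hyperedge Are Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on hypergraphs cannot separate nodes that receive the same value from the Generalized Weisfeiler-Lehman-1 (GWL-1) algorithm. Zhang, Xin and Dey break such symmetries by randomly dropping and covering hyperedges. We ask how far this idea can be taken if hyperedges may be labeled instead of dropped, the encoder is much stronger, and the number of samples is unlimited.

We construct infinitely many pairs of connected, non-isomorphic hypergraphs on $n$ nodes, regular and uniform with constant degree and constant (large) rank. Their labelings of hyperedges with three labels can be matched one to one so that the Weisfeiler-Leman test of order $\Omega(n)$ separates no matched pair. The random augmentation then produces exactly the same distribution of representations on two non-isomorphic candidate links, for every drop probability. This holds for all encoders bounded by that test, provided that each sample is encoded separately. A fourth label separates our pairs at constant order. Three labels placed on incidences let GWL-1 separate, in distribution, all non-isomorphic connected hypergraphs.

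## 1 Introduction

Higher-order link prediction asks whether a set of nodes should be a hyperedge. An ideal representation for this task gives two node sets the same value exactly when an automorphism maps one to the other. Hypergraph neural networks (hyperGNNs) bounded by GWL-1 fall short of this ideal. On a regular uniform hypergraph, they give all nodes the same value.

Zhang, Xin and Dey (2024) address this with a preprocessing step, which we call Algorithm 1 as they do. It finds the connected components of the subhypergraph induced by each GWL-1 class. The hyperedges of a component are then dropped with probability $p$, and a hyperedge covering the component is attached with probability $q$. They show that covering can strictly increase expressivity, and they suggest ensembles over the random samples.

There are several natural ways to strengthen this method. One can mark hyperedges instead of dropping them, so that nothing is lost. One can allow a third treatment besides keeping and dropping. One can learn the probabilities, use a higher-order encoder, or draw more samples. The known lower bounds described in Section 3 limit the number of modifications or the number of samples. We limit neither.

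The reason such a bound is possible can be seen on four hyperedges arranged in two pairs. There are two kinds of symmetry: exchanging the members of a pair, and exchanging the pairs. If both members of a pair get the same treatment, the first kind survives. Otherwise each pair has one kept and one dropped member, and the second kind survives. Either kind can be broken, but never both. We connect many such gadgets so that the surviving symmetries always hide a global parity.

**Contributions.**

- **Prove an exact lower bound for hyperedge labeling.** Three labels per hyperedge, even together with a linear number of unique labels, do not separate our pairs at any Weisfeiler-Leman order up to $\alpha n$, for a constant $\alpha>0$ (Theorem 4.1). Linear order is best possible.
- **Derive a limit for link prediction.** On the disjoint union of a pair, Algorithm 1 selects every hyperedge. Still, each small node set in one component has a non-isomorphic partner with the same distribution of representations (Corollary 4.2).
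- **Give a small instance.** For two labels and GWL-1, 160 nodes and 20 hyperedges suffice (Proposition 6.1).
- **Locate the boundary of the construction.** One more label defeats it, and no gadget of the same kind resists four labels. Three labels per incidence always suffice on connected inputs (Section 7).

## 2 Background

Write $[c]=\{1,\dots,c\}$. A hypergraph is *$r$-uniform* if every hyperedge has $r$ nodes, and *$d$-regular* if every node lies in $d$ hyperedges. Its *star expansion* is the bipartite incidence graph, with the two sides colored differently.

### 2.1 Weisfeiler-Leman Equivalence

Let $\lambda$ label the hyperedges of $\mathcal H$, and let $\mathbf a$ be a tuple of nodes, called *roots*. We view $(\mathcal H,\lambda,\mathbf a)$ as the labeled star expansion with the roots as constants.

The *bijective $k$-pebble game* is played on two such structures with $k$ pairs of pebbles. In each round, Spoiler lifts one pair and Duplicator chooses a bijection $f$ between the structures. Spoiler then puts the pair on an element $z$ and on $f(z)$. Spoiler wins once the roots and pebbles fail to define a partial isomorphism.

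**Definition 2.1.** Two structures are *equivalent at order $k$*, written $\equiv_k$, if Duplicator can play this game forever.

For $k\ge2$, this is equivalence in $k$-variable counting logic (Hella, 1996). It is also indistinguishability by the $(k-1)$-dimensional Weisfeiler-Leman algorithm (Cai, Fürer and Immerman, 1992). Order $2$ is color refinement, which determines all GWL-1 values.

The relation $\equiv_k$ is preserved by forgetting roots and by disjoint unions. It is also preserved by deleting or duplicating all hyperedges with a given label, and by adding a hyperedge containing all nodes. In each case Duplicator restricts, combines or extends the bijections in the obvious way.

### 2.2 Labeling Schemes

**Definition 2.2.** A *$(c,k)$-labeling* maps the hyperedges to $[c+k]$, with at most $k$ hyperedges receiving a label above $c$.

A *$(c,k)$-scheme* assigns a nonnegative weight to each $\equiv_k$-class. A *run* on $(\mathcal H,\mathbf a)$ draws a $(c,k)$-labeling $\lambda$ with probability proportional to the weight of the class of $(\mathcal H,\lambda,\mathbf a)$, and returns this class. We consider only inputs of positive total weight.

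A *predictor* is any function, possibly randomized, of any number of independent runs.

This covers independent labels, random subsets of a fixed size, and probabilities computed from GWL-1 values. The encoder may drop, duplicate or reweight hyperedges according to their labels, and it may also see the original hypergraph.

Two things are not covered. One is message passing across runs, which in effect enlarges the label set. The other is a non-invariant input feature, such as the Laplacian eigenvectors used in the experiments of Zhang, Xin and Dey.

## 3 Related Work and Existing Issues

Random node features make message passing more expressive (Sato et al., 2021). With enough precision they make it universal on graphs of a fixed size (Abboud et al., 2021).

Dropping and marking use far fewer values. Papp et al. (2021) give neighborhoods that one or two node deletions cannot separate, and note that more deletions do separate them. Papp and Wattenhofer (2022) and Qian et al. (2022) prove limits for a bounded number of marked nodes. For hypergraphs, Jiang et al. (2026) prove an expressivity hierarchy for architectures without symmetry-breaking features.

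The closest result we know is due to Nerem et al. (2026). They construct graphs on which color refinement with $c$ random node colors needs $\exp(\Omega(n/c^{10}))$ trials. Their proof couples the two observations whenever some part of the graph happens to be monochromatic, and their pairs are separated by the two-dimensional Weisfeiler-Leman algorithm. Their bound holds for graphs and every $c$, whereas ours is for hypergraphs and $c\le3$. In that setting we obtain more: *every* labeling hides the difference, even at linear order, so no number of trials helps.

We use several known ideas. The parity construction is that of Cai, Fürer and Immerman (1992), and Duplicator moves the parity defect as in Dawar and Richerby (2007). That two colors cannot break all symmetries of a square is a basic example of Albertson and Collins (1996). The counting for wreath products follows Chan (2006). Finding a highly connected part of a locally sparse graph follows Krivelevich (2018), and Theorem 7.3 uses the ancestor property of depth-first trees (Tarjan, 1972).

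The new ingredient is a gadget carrying several parities. Each can be read by nodes of the hypergraph, but no labeling with three labels fixes all of them.

## 4 A Limitation of Hyperedge Labeling

**Theorem 4.1.** *Let $c\in\{2,3\}$. There are constants $r,d,\alpha>0$ such that the following holds for infinitely many $n$, with $k=\lfloor\alpha n\rfloor$.*

*There are connected, non-isomorphic, $r$-uniform, $d$-regular hypergraphs $\mathcal H_0,\mathcal H_1$ on $n$ nodes. For every tuple $\mathbf a$ of at most $k$ nodes of $\mathcal H_0$, possibly empty, there are a tuple $\mathbf a'$ of nodes of $\mathcal H_1$ and a bijection $\Phi$ between the $(c,k)$-labelings of $\mathcal H_0$ and those of $\mathcal H_1$ such that*
$$(\mathcal H_0,\lambda,\mathbf a)\equiv_k(\mathcal H_1,\Phi(\lambda),\mathbf a')\qquad\text{for every }\lambda .$$
*One can take $(d,r)=(12,4096)$ for $c=2$, and $(d,r)=(48,\tfrac32\cdot576^8)$ for $c=3$.*

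We have not optimized the constants. The order is optimal up to a constant factor, because the star expansions have $O(n)$ vertices and that many pebbles decide isomorphism. Exchanging the two sides of the star expansion gives the same bound, without roots, for labels on the nodes of a multi-hypergraph.

The theorem has the following consequence for link prediction.

**Corollary 4.2.** *Let $\mathcal H=\mathcal H_0\sqcup\mathcal H_1$, and let $S$ be a nonempty set of at most $k$ nodes of $\mathcal H_0$. There is a node set $S'$ of the same size, not the image of $S$ under any automorphism of $\mathcal H$, with the following properties when the two sets are suitably ordered as roots.*

1. *Runs of any $(c,k)$-scheme have the same distribution on $(\mathcal H,S)$ and $(\mathcal H,S')$.*
2. *The same holds for the $\equiv_k$-class of the augmented hypergraph of Zhang, Xin and Dey. Here the number of GWL-1 iterations and $p$ are arbitrary, and both components use the same $q$.*

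*If $S$ and $S'$ are equally likely queries and exactly one is a missing hyperedge, every predictor based on these runs is correct with probability $1/2$.*

## 5 Method

We first build the gadget and then place copies of it along a base graph. All proofs are in the Appendix. Signs and charges take values in $\mathbb Z_2$.

### 5.1 The Gadget

Let $J=\{0\}$ if $c=2$, and $J=\{0,1,2\}$ if $c=3$. Thus $|J|=\binom c2$. Put $X=\mathbb Z_2\times J\times\mathbb Z_2$.

The sets $\{i\}\times\{j\}\times\mathbb Z_2$ are *cells*, and the sets $\{i\}\times J\times\mathbb Z_2$ are *blocks*. Let $\Gamma$ be the group of permutations of $X$ that map cells to cells and blocks to blocks. Its elements have the form
$$\gamma(i,j,l)=(i+\varepsilon,\ \sigma_i(j),\ l+\eta_{ij}).$$

For each *level* $t\in[c]$ we define a family $R_t$ of subsets of $X$, a sign $s_t$ on $R_t$, and a function $\chi_t$ on $\Gamma$. Here "par" is the parity of a permutation.

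| $t$ | Sets $S\in R_t$ | $s_t(S)$ | $\chi_t(\gamma)$ |
|---|---|---|---|
| 1 | one point from each cell | sum of last coordinates | $\sum\eta_{ij}$ |
| 2 | the two blocks | index $i$ of the block | $\varepsilon$ |
| 3 (if $c=3$) | in each block $i$, the numbers of points of $S$ in cells $0,1,2$ form a permutation $\pi_i$ of $0,1,2$ | $\operatorname{par}\pi_0+\operatorname{par}\pi_1$ | $\operatorname{par}\sigma_0+\operatorname{par}\sigma_1$ |

The families are pairwise disjoint and $\Gamma$-invariant, and all their sets have size $|X|/2$. They have $4,2$ members for $c=2$ and $64,2,144$ members for $c=3$. Directly from the table,
$$s_t(\gamma S)=s_t(S)+\chi_t(\gamma).\tag{1}$$
In particular each $\chi_t$ is a homomorphism.

A *$t$-flip* is an element with $\chi_t=1$ and $\chi_{t'}=0$ for $t'\ne t$. Flips exist at every level: exchange the points of one cell, the two blocks, or two cells of one block. So $s_t$ takes both values equally often. Since $\Gamma$ is transitive, each point lies in half of the sets of $R_t$.

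**Lemma 5.1.** *Every map $X\to[c]$ is preserved by a $t$-flip for some level $t$.*

### 5.2 The Hypergraphs

**Definition 5.2.** A *scaffold* is a connected simple $\Delta$-regular graph $G$, $\Delta\ge3$, whose edges are partitioned into *bundles*. Each bundle consists of $c$ pairwise disjoint edges, one of each level. Any two bundles have at most three vertices in common.

Let $B$ be the set of bundles, and write $b(e)$ and $t(e)$ for the bundle and level of an edge $e$. Hyperedges will be indexed by $B\times X$, so each bundle holds one copy of the gadget.

A *reading* at a vertex $u$ is a set
$$Z=\bigcup_{e\ni u}\{b(e)\}\times S_e\qquad\text{with }S_e\in R_{t(e)}.$$
Its sign is $\sum_{e\ni u}s_{t(e)}(S_e)$. Let $M$ be a common multiple, over all $u$, of the number of readings at $u$ of a given sign.

**Definition 5.3.** Given *charges* $\kappa:V(G)\to\mathbb Z_2$, the hypergraph $\mathcal H(\kappa)$ has $M$ nodes at each vertex $u$. They consist of equally many copies $(u,Z,i)$ of each reading $Z$ at $u$ of sign $\kappa(u)$. The hyperedge $y\in B\times X$ contains the nodes $(u,Z,i)$ with $y\in Z$.

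Let $\mathbf 1_v$ be the charge that is $1$ only at $v$, and put $\mathcal H[v]=\mathcal H(\mathbf 1_v)$. Our pair is $\mathcal H_0=\mathcal H(0)$ and $\mathcal H_1=\mathcal H[v^*]$, for any fixed vertex $v^*$.

An element $g=(\gamma_b)\in\Gamma^B$ acts on $B\times X$ by $g(b,x)=(b,\gamma_bx)$. Put
$$\partial g(u)=\sum_{e\ni u}\chi_{t(e)}(\gamma_{b(e)}).$$
By (1), the maps $y\mapsto gy$ and $(u,Z,i)\mapsto(u,gZ,i)$ form an isomorphism
$$g:\mathcal H(\kappa)\to\mathcal H(\kappa+\partial g).\tag{2}$$

To *flip* an edge $e$ is to apply a $t(e)$-flip in the bundle $b(e)$. This changes exactly the charges at the ends of $e$. Flipping all edges of a path from $u$ to $v$ therefore gives $\partial g=\mathbf 1_u+\mathbf 1_v$.

### 5.3 Guarantees of the Construction

**Lemma 5.4.** *The hypergraph $\mathcal H(\kappa)$ is connected, $cM$-uniform and $(\Delta|X|/2)$-regular, and has no repeated hyperedges. Moreover, $\mathcal H(\kappa)\cong\mathcal H(\kappa')$ if and only if $\sum_u\kappa(u)=\sum_u\kappa'(u)$.*

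By Lemma 5.1, a labeling with $c$ labels leaves one edge of every bundle that can be flipped without changing any label. We need these edges to contain a highly connected part, whichever edges they are. For a set $P$ of bundles, "$-P$" denotes deletion of their edges, keeping all vertices.

**Lemma 5.5.** *There are $\beta,\delta>0$ such that for every large even $N$ there is a $(2c+2)$-regular scaffold $G$ on $cN$ vertices with the following properties, where $K=\lfloor\beta N\rfloor$.*

*(a) If $|P|\le K$, some component of $G-P$ misses at most $\delta N/2$ vertices.*

*(b) Let $F$ be a spanning subgraph with exactly one edge from each bundle. There is a set $W$ of more than $\delta N$ vertices such that, whenever $|P|\le K$, some component of $F-P$ contains more than half of $W$.*

To prove Theorem 4.1, the bijection $\Phi$ first carries the odd charge into the highly connected part. Duplicator then keeps it away from the pebbles, using only flips that preserve the labels.

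## 6 Evaluation on a Small Instance

Our bounds hold for all network weights, so we examine an instance by hand instead of training models.

Take $c=2$ and let $G$ be the complete graph on $\mathbb Z_5$. Bundle $i$ consists of the edge $\{i+1,i+4\}$ at level 1 and the edge $\{i+2,i+3\}$ at level 2. Any two bundles have three common vertices. Every vertex meets two edges of each level, so we may take $M=4^2\cdot2^2/2=32$.

By Lemma 5.4, $\mathcal H_0$ and $\mathcal H_1$ are connected, non-isomorphic, 8-regular and 64-uniform. Each has 160 nodes and 20 hyperedges.

**Proposition 6.1.** *For this pair there is a bijection $\Phi$ between the labelings with two labels such that $(\mathcal H_0,\lambda)\equiv_2(\mathcal H_1,\Phi(\lambda))$ for all $\lambda$.*

So for all $p$ and $q$, the multiset of GWL-1 values after augmentation has the same distribution on both hypergraphs.

## 7 Discussion

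The lower bound raises a question:

*What must be added to hyperedge labeling to escape it?*

On our pairs, one extra label lowers the required order from linear to constant.

**Proposition 7.1.** *There is a constant $k_0$ such that, for every pair constructed for Theorem 4.1, some labeling of $\mathcal H_0$ with $c+1$ labels is not equivalent at order $k_0$ to any labeling of $\mathcal H_1$.*

One might try to resist four labels with a deeper gadget. A *tower* is a rooted tree in which all vertices at height $j$ have the same number $m_j\ge2$ of children. Order the children of each vertex. The *$j$-th sign* of an automorphism is the total parity of the permutations it induces on the children of the vertices at height $j$.

Call this sign *readable* if some set of leaves is preserved by no automorphism of $j$-th sign $1$. Equation (1) requires readability, and our gadgets are the towers with branching $(2,2)$ and $(2,3,2)$.

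**Proposition 7.2.** *If all signs of a tower are readable, then some labeling of its leaves with four labels is preserved only by the identity.*

So three labels are the exact limit of such gadgets. We do not know whether four labels per hyperedge, or any constant number, suffice for all hypergraphs.

A different remedy always works on connected inputs. It labels *incidences*, that is, edges of the star expansion, and lets messages carry these labels.

**Theorem 7.3.** *Let two connected hypergraphs have star expansions with at least three vertices. Suppose each labeling of the incidences of either one with three labels is equivalent at order 2 to some labeling of the other. Then they are isomorphic. The same holds for labelings of the edges of connected simple graphs with at least three vertices.*

Thus independent uniform labels on incidences give distinct distributions to non-isomorphic connected hypergraphs. This statement does not bound the number of samples by a polynomial. It also shows that Theorem 4.1 with $c=3$ has no analogue for graphs.

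## 8 Conclusion

Random symmetry breaking on hyperedges can fail exactly, even on regular uniform hypergraphs, where Algorithm 1 selects every hyperedge. For separately encoded samples, the failure persists with three labels, with encoders of linear Weisfeiler-Leman order, and with unlimited samples. Moving the same three labels to incidences removes it on connected inputs. Whether four labels per hyperedge always suffice remains open.

## References

- R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- M. Albertson, K. Collins. Symmetry breaking in graphs. *Electron. J. Combin.* 3, 1996.
- B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
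- M. Chan. The distinguishing number of the direct product and wreath product action. *J. Algebraic Combin.* 24, 2006.
- A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.
- L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.* 129, 1996.
- S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.
- F. Jiang et al. The WidthWall: A strict expressivity hierarchy for hypergraph neural networks. arXiv:2605.13690, 2026.
- M. Krivelevich. Finding and using expanders in locally sparse graphs. *SIAM J. Discrete Math.* 32, 2018.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- P. A. Papp, K. Martinkus, L. Faber, R. Wattenhofer. DropGNN: Random dropouts increase the expressiveness of graph neural networks. *NeurIPS*, 2021.
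- P. A. Papp, R. Wattenhofer. A theoretical comparison of graph neural network extensions. *ICML*, 2022.
- C. Qian, G. Rattan, F. Geerts, M. Niepert, C. Morris. Ordered subgraph aggregation networks. *NeurIPS*, 2022.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.
- R. Tarjan. Depth-first search and linear graph algorithms. *SIAM J. Comput.* 1, 1972.
- S. Zhang, C. Xin, T. K. Dey. Expressive higher-order link prediction through hypergraph symmetry breaking. *TMLR*, 2024. arXiv:2402.11339.

# Appendix

## A Proofs

### A.1 The Gadget

**Proof of Lemma 5.1.** If the two points of some cell have the same label, exchanging them is a 1-flip. So assume that every cell carries a two-element subset of $[c]$.

Suppose two cells of one block carry the same subset, which forces $c=3$. Exchange them by the label-preserving bijection and its inverse. The two cells contribute equally to $\sum\eta_{ij}$, so this is a 3-flip.

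Otherwise each block carries each of the $\binom c2=|J|$ subsets exactly once. Exchange the blocks by the label-preserving bijection and its inverse. Then $\varepsilon=1$ and $\sigma_1=\sigma_0^{-1}$, and the $\eta_{ij}$ occur in equal pairs. This is a 2-flip. ∎

### A.2 The Hypergraphs

**Proof of Lemma 5.4.**

**1. Sizes and intersections.** Choose a node at $u$ uniformly. Any two of its sets $S_e$ are independent and uniform, because $u$ has a third edge and each sign is balanced.

A bundle has $2c$ vertices, and each of its hyperedges contains $M/2$ nodes at each of them. So hyperedges have size $cM$. Every reading has $\Delta|X|/2$ elements, which gives the degree.

Hyperedges in different bundles share $M/4$ nodes for each common vertex of the bundles, hence at most $3M/4$ nodes. Distinct hyperedges $(b,x)$ and $(b,x')$ share $2M\sum_{t\le c}\Pr_{S\in R_t}[x,x'\in S]$ nodes. The probabilities and totals are as follows.

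| Position of $x,x'$ | $t=1$ | $t=2$ | $t=3$ | Total, $c=2$ | Total, $c=3$ |
|---|---|---|---|---|---|
| same cell | $0$ | $1/2$ | $1/3$ | $M$ | $5M/3$ |
| same block, different cells | $1/4$ | $1/2$ | $1/6$ | does not occur | $11M/6$ |
| different blocks | $1/4$ | $0$ | $1/4$ | $M/2$ | $M$ |

All intersections are smaller than $cM$, so no hyperedge is repeated. Two hyperedges meet whenever their bundles coincide or share a vertex. Since $G$ is connected, so is $\mathcal H(\kappa)$.

**2. Recognizing the gadgets.** By Step 1, intersection sizes determine which hyperedges share a cell and which share a block. We claim that two distinct blocks $A,A'$ lie in the same bundle if and only if every node lies in an even number of hyperedges of $A\cup A'$.

If they lie in the same bundle, this number is $0$ or $|X|/2$, which is even.

Suppose they lie in different bundles. A reading at $u$ meets $A$ in an odd number of elements exactly when $u$ is an end of an edge of $A$'s bundle whose level is not 2. If all nodes meet $A\cup A'$ evenly, the two bundles have the same set of such ends. For $c=2$ this gives parallel edges, and for $c=3$ it gives four common vertices. Both are excluded.

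**3. Total charge is invariant.** By Step 2, an isomorphism $\mathcal H(\kappa)\to\mathcal H(\kappa')$ acts on hyperedges as $(b,x)\mapsto(\theta(b),\gamma_bx)$. Here $\theta$ permutes $B$ and $g=(\gamma_b)\in\Gamma^B$.

Since the families $R_t$ are disjoint, a reading at $u$ determines the bundle and level of every edge at $u$. These edges determine $u$. Since the families are $\Gamma$-invariant, nodes at $u$ are sent to nodes at a vertex $\pi(u)$ whose edges are obtained from those at $u$ by applying $\theta$ and keeping levels. The map $\pi$ is injective, hence a permutation.

By (1), $\kappa'(\pi(u))=\kappa(u)+\partial g(u)$. Every edge is counted twice in $\sum_u\partial g(u)$, so the total charges agree.

Conversely, if the total charges agree, pair up the vertices where $\kappa\neq\kappa'$. Flip a path between each pair and apply (2). ∎

### A.3 The Scaffold

We use two facts about a uniformly random simple $D$-regular graph on $N$ vertices, with $D\ge3$ fixed. Both hold with probability tending to $1$.

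- For some $\eta=\eta(D)>0$, every set $S$ with $|S|\le N/2$ has at least $\eta|S|$ outgoing edges (Bollobás, 1988).
- For each $\xi>0$ there is $\delta=\delta(D,\xi)>0$ such that every set $S$ with $|S|\le\delta N$ has at least $(D-2-\xi)|S|$ outgoing edges (Hoory, Linial and Wigderson, 2006, Theorem 4.16).

**Proof of Lemma 5.5.**

**1. Construction.** Take $D=2c+1$ and $\xi=1/(2c)$, and assume $\delta\le1/2$. Let $Q$ satisfy both facts. Then every set $S$ of at most $\delta N$ vertices spans at most $(1+\frac1{4c})|S|$ edges of $Q$.

For large even $N$, the complement of $Q$ has a perfect matching by Dirac's theorem. Orient it arbitrarily. The graph $G$ has vertex set $V(Q)\times\mathbb Z_c$ and two kinds of bundles:

- $\{(u,i)(v,i):i\in\mathbb Z_c\}$ for each edge $uv$ of $Q$;
- $\{(u,i)(v,i+1):i\in\mathbb Z_c\}$ for each matching arc $(u,v)$.

Within a bundle, the edge indexed by $i$ has level $i$, identifying $\mathbb Z_c$ with $[c]$. This graph is simple, connected and $(2c+2)$-regular. Two bundles have $0$ or $c$ common vertices, so $G$ is a scaffold.

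Choose $\beta$ so small that
$$K+2K/\eta<N/2,\qquad cK/\eta\le\delta N/2,\qquad K\lceil\log_2(1/\delta)\rceil/\delta<N/(4c).$$

**2. Property (a).** At most $K$ edges are deleted from each of the $c$ copies of $Q$. In one copy, any union of components with at most $N/2$ vertices therefore has at most $K/\eta<N/4$ vertices.

If all components had at most $N/2$ vertices, adding them one at a time would produce a union of size between $N/4$ and $N/2$, which is impossible. So one component has more than $N/2$ vertices, and it misses at most $K/\eta$.

Consecutive copies are joined by at least $N/2$ disjoint edges of distinct bundles. At most $K+2K/\eta$ of these $N/2$ edges are deleted or have an end outside the large components. So the large components are joined, and together they miss at most $cK/\eta\le\delta N/2$ vertices.

**3. Property (b).** The graph $F$ contains one copy of each edge of $Q$. In some copy of $Q$ it therefore induces a graph $F_0$ with at least $(1+\frac1{2c})N$ edges.

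Suppose that for every $W\subseteq V(F_0)$ with $|W|>\delta N$, we can delete at most $K$ edges of $F_0$ so that no component contains more than half of $W$. Proceed in rounds. In each round, apply this to the vertex set of every current component with more than $\delta N$ vertices. There are at most $1/\delta$ of them.

After $\lceil\log_2(1/\delta)\rceil$ rounds, all components have at most $\delta N$ vertices. Together they span at most $(1+\frac1{4c})N$ edges. But fewer than $N/(4c)$ edges were deleted, a contradiction.

So for some $W$ no such deletion exists. Removing $K$ bundles deletes at most $K$ edges of $F_0$, and (b) follows. ∎

### A.4 The Lower Bound

**Proof of Theorem 4.1.** Use the scaffold of Lemma 5.5, with $\Delta=2c+2$ and $\delta N\ge2$. Take $M=4^6/2$ for $c=2$ and $M=576^8/2$ for $c=3$. Then $n=cNM$. Lemma 5.4 gives the stated degree and rank, connectivity, and non-isomorphism.

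Put $\alpha=\beta/((2\Delta+1)cM)$, so that $(2\Delta+1)k\le K$.

For each $F$ as in Lemma 5.5(b), fix a set $W$. For $|P|\le K$, let $C_F(P)$ be the component of $F-P$ containing more than half of $W$. It has more than $\delta N/2$ vertices, hence at least two. Also,
$$P'\subseteq P\quad\Longrightarrow\quad C_F(P)\subseteq C_F(P').\tag{3}$$

A hyperedge *touches* its own bundle. A node at $u$ touches the $\Delta$ bundles of the edges at $u$. If $g\in\Gamma^B$ is trivial on all bundles touched by an element, then $g$ fixes that element.

**1. The roots.** Let $P_0$ be the set of bundles touched by the roots, so $|P_0|\le\Delta k$. Choose $u_0$ in the large component of $G-P_0$ given by Lemma 5.5(a).

A vertex carrying a root is isolated in $G-P_0$, so $u_0$ carries no root. Hence $\mathbf a$ is also a tuple of nodes of $\mathcal H[u_0]$. Since $\mathcal H[u_0]\cong\mathcal H_1$, it suffices to prove the theorem with $(\mathcal H[u_0],\mathbf a)$ in place of $(\mathcal H_1,\mathbf a')$. We regard labelings of all these hypergraphs as functions on $B\times X$.

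**2. The bijection.** Let $\lambda$ be a $(c,k)$-labeling. Let $P_\lambda$ be the set of bundles containing a label above $c$, so $|P_\lambda|\le k$.

For each other bundle, take the least $t$ such that a $t$-flip preserves its labels, and select its edge of level $t$. Such a $t$ exists by Lemma 5.1. For each bundle in $P_\lambda$, select the edge of level 1. Let $F$ consist of the selected edges, and call $(F,P_\lambda)$ the *profile* of $\lambda$.

A conjugate of a $t$-flip is a $t$-flip. So $\lambda$ and $\lambda\circ g^{-1}$ have the same profile for every $g\in\Gamma^B$.

For each profile, put $P_1=P_0\cup P_\lambda$ and choose $w\in C_F(P_1)$. The set $C_F(P_1)$ is connected in $G-P_0$ and has more than $\delta N/2$ vertices. It therefore lies in the component of $u_0$.

Flipping a path from $w$ to $u_0$ in $G-P_0$ gives an element $g_0$ that is trivial on $P_0$ and has $\partial g_0=\mathbf 1_w+\mathbf 1_{u_0}$. Fix one such $g_0$ per profile, and define
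$$\Phi(\lambda)=\lambda\circ g_0^{-1}.$$
This map permutes the labelings of each profile, so it is a bijection. By (2),
$$(\mathcal H[w],\lambda,\mathbf a)\cong(\mathcal H[u_0],\Phi(\lambda),\mathbf a).$$
It remains to show that $(\mathcal H_0,\lambda,\mathbf a)\equiv_k(\mathcal H[w],\lambda,\mathbf a)$.

**3. Duplicator's invariant.** Let $P$ consist of $P_1$ and all bundles touched by pebbled elements of $\mathcal H_0$. Then $|P|\le(2\Delta+1)k\le K$. Duplicator maintains a vertex $v\in C_F(P)$ and an element $g\in\Gamma^B$ such that:

- $g$ preserves $\lambda$ and is trivial on $P_0$;
- $\partial g=\mathbf 1_v+\mathbf 1_w$;
- each pebbled pair has the form $(z,gz)$.

Initially $v=w$ and $g$ is the identity.

The vertex $v$ is not isolated in $F-P$, so no root or pebbled node is at $v$. Apart from the nodes at $v$, the hypergraphs $\mathcal H_0$ and $\mathcal H[v]$ coincide. Also, $g$ is a label-preserving isomorphism $\mathcal H[v]\to\mathcal H[w]$ fixing the roots. So the invariant implies that the position is a partial isomorphism.

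**4. One round.** Spoiler lifts a pair of pebbles. Let $P'\subseteq P$ be the set defined by the remaining ones. By (3), $v\in C_F(P')$.

Partition the elements into *locations*: the nodes at one vertex, or the hyperedges of one bundle. For each location $\ell$, let $P_\ell$ consist of $P'$ and the bundles touched by its elements. Then $|P_\ell|\le K$. Choose $v_\ell\in C_F(P_\ell)\subseteq C_F(P')$.

Take a path from $v_\ell$ to $v$ in $F-P'$. None of its edges belongs to a bundle of $P_\lambda$, so each can be flipped while preserving $\lambda$. The product $h_\ell$ of these flips preserves $\lambda$, is trivial on $P'$, and has $\partial h_\ell=\mathbf 1_{v_\ell}+\mathbf 1_v$.

Thus $g_\ell=gh_\ell$ is a label-preserving isomorphism $\mathcal H[v_\ell]\to\mathcal H[w]$. It is trivial on $P_0$ and agrees with $g$ on the remaining pebbled elements.

Location $\ell$ is not the set of nodes at $v_\ell$, because $v_\ell$ is not isolated in $F-P_\ell$. So $\mathcal H_0$ and $\mathcal H[v_\ell]$ have the same elements at $\ell$, and $g_\ell$ maps them bijectively onto the elements of $\mathcal H[w]$ at $\ell$.

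Duplicator plays the union of these bijections over all locations. If Spoiler chooses an element at $\ell$, then $(v_\ell,g_\ell)$ satisfies the invariant. ∎

**Proof of Corollary 4.2.** List $S$ as $\mathbf a$, and let $S'$ be the set of entries of $\mathbf a'$. An automorphism taking $S$ to $S'$ would map $\mathcal H_0$ onto $\mathcal H_1$, so none exists.

Write a labeling of $\mathcal H$ as $(\lambda_0,\lambda_1)$ and send it to $(\Phi^{-1}(\lambda_1),\Phi(\lambda_0))$. This is a bijection that exchanges the label counts of the two components. By Theorem 4.1,
$$(\mathcal H_0,\lambda_0,\mathbf a)\equiv_k(\mathcal H_1,\Phi(\lambda_0),\mathbf a'),\qquad(\mathcal H_1,\lambda_1)\equiv_k(\mathcal H_0,\Phi^{-1}(\lambda_1)).$$
Taking disjoint unions shows that matched labelings give equivalent rooted structures, and hence have equal weights. This proves part 1.

For part 2, $\mathcal H$ is regular and uniform, so all nodes have the same GWL-1 value at every iteration. Algorithm 1 therefore returns $\mathcal H_0$ and $\mathcal H_1$.

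Let the two labels mean "keep" and "drop". Use the same bijection, and exchange the two decisions about covering hyperedges. This preserves probabilities, whether hyperedges are dropped independently or a whole component at a time. By the closure properties in Section 2.1, it also preserves the $\equiv_k$-class of the result.

In both parts the runs are identically distributed on the two queries, which gives the last statement. ∎

### A.5 The Small Instance

**Proof of Proposition 6.1.** Define $F$ from $\lambda$ as in Step 2 of Section A.4. It has five edges on five vertices, so it contains a cycle $C$. Choose $C$, a vertex $w\in C$, and an element $g_0$ with $\partial g_0=\mathbf 1_w+\mathbf 1_{v^*}$, all depending only on $F$. As before, $\Phi(\lambda)=\lambda\circ g_0^{-1}$ is a bijection, and it suffices to show $(\mathcal H_0,\lambda)\equiv_2(\mathcal H[w],\lambda)$.

For each edge of $C$, choose a flip preserving $\lambda$. These flips act in distinct bundles. Let $T$ be the group they generate. In both hypergraphs, color a hyperedge by its $T$-orbit, and color a node with reading $Z$ at $u$ by $(u,TZ)$. This coloring refines $\lambda$.

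The number of hyperedges of a given color containing a node depends only on the node's color. For the counts in the other direction, fix a hyperedge $y$ and an orbit $O$ of readings at $u$.

- If $u\notin C$, then $T$ preserves signs at $u$, and the two hypergraphs have the same nodes there. A color class at $u$ is a whole orbit.
- If $u\in C$, two generators reverse signs at $u$, and at least one of them fixes $y$. So exactly half of $O$ has each sign. The same holds for the readings in $O$ that contain $y$.

In both cases, class sizes and neighbor counts depend only on the colors and agree in the two hypergraphs. The colorings are therefore equitable partitions with identical parameters, and color refinement does not distinguish the two structures. ∎

### A.6 Beyond Three Labels per Hyperedge

**Proof of Proposition 7.1.** There are $2|J|\le\binom{c+1}2$ cells. Let $\lambda_*:X\to[c+1]$ put pairwise distinct two-element label sets on the cells. Only the identity of $\Gamma$ preserves $\lambda_*$. Let $\lambda$ equal $\lambda_*$ on every bundle.

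By Steps 1 and 2 of Section A.2, the relations "same cell", "same block" and "same bundle" are defined by fixed formulas of counting logic. So a sentence with a constant number of variables expresses the following two conditions:

- Every bundle has a bijection with $X$ that respects cells and blocks and turns its labels into $\lambda_*$. This bijection is necessarily unique.
- Under these bijections, the reading of every node has sign $0$.

The sentence holds in $(\mathcal H_0,\lambda)$. If the first condition holds in $(\mathcal H_1,\lambda')$, then (2) gives $(\mathcal H_1,\lambda')\cong(\mathcal H(\kappa),\lambda)$ for some $\kappa$ of odd total charge. The second condition then fails at any vertex of charge $1$. ∎

**Proof of Proposition 7.2.** Consider the subtree of height $j$ and its automorphism group. Let $x_j$ be the number of orbits of sets of leaves. Let $y_j$ be the number of orbits of labelings with four labels that have trivial stabilizer. Then $x_0=2$, $y_0=4$, and
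$$x_j=\binom{x_{j-1}+m_j-1}{m_j},\qquad y_j=\binom{y_{j-1}}{m_j}.$$

Suppose $m_j>x_{j-1}$. Then any set of leaves has isomorphic traces below two children of a vertex at height $j$. Exchanging these subtrees preserves the set and has $j$-th sign $1$. So readability forces $m_j\le x_{j-1}$.

Now write $x=x_{j-1}$ and $m=m_j$, and assume $y_{j-1}\ge2x$. Then
$$\frac{y_j}{x_j}\ge\prod_{i=0}^{m-1}\frac{2x-i}{x+i}.$$
The factors decrease with $i$, so over $1\le m\le x$ the product is smallest at $m=1$ or $m=x$. It equals $2$ at both. By induction, $y_j\ge2x_j>0$ for all $j$. ∎

**Proof of Theorem 7.3.** It suffices to treat connected simple graphs $U,U'$ with at least three vertices, colored vertices and labeled edges. This includes star expansions.

**1. An extremal tree.** Consider spanning trees rooted at a leaf, and weigh each by the sum of the depths of its vertices. Choose a tree $T$ of maximum weight among all such trees of both graphs, say in $U$.

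In any tree attaining this maximum, every non-tree edge joins a vertex to one of its ancestors. Otherwise some edge $xy$ joins incomparable vertices with $\operatorname{depth}(x)\ge\operatorname{depth}(y)$. Hanging the subtree of $y$ below $x$ then increases the weight and keeps the root a leaf.

**2. Transferring the tree.** Give label 1 to the root edge, label 2 to the other edges of $T$, and label 3 to all remaining edges. Take an equivalent labeling of $U'$, so that both graphs have the same multiset of stable colors.

The root is the only vertex that meets label 1 and not label 2. A vertex's color therefore determines whether it is the root. It also determines its distance from the root along edges labeled 1 or 2, and these distances for its neighbors along each label.

Hence in $U'$ there is one root, with one neighbor along these edges. Every other vertex has exactly one such neighbor of depth one less, and its remaining such neighbors have depth one more. These edges thus form a spanning tree $T'$ rooted at a leaf, of the same weight as $T$. By Step 1, the non-tree edges of $U'$ also join vertices to their ancestors.

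**3. The isomorphism.** Vertices of equal color have equally many children of each color. Matching children from the root downward gives a color-preserving isomorphism $T\to T'$.

The color of a vertex determines the depths of the ancestors joined to it by label 3, and an ancestor is determined by its depth. So this isomorphism also matches the non-tree edges, and $U\cong U'$. ∎
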